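# A PSPACE lower bound for conservatively restoring defaults in a concept-aware multipreferential lightweight DL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the concept-wise multipreference semantics of Giordano and Theseider Dupré, a ranked $\mathcal{EL}^+_\bot$ knowledge base may fail to entail its own typicality inclusions. We study the cost of correcting this for coherent knowledge bases, those having a preferential model in which no distinguished concept is empty. A repair is a cumulative consequence relation containing both the stated inclusions and their multipreference consequences. It is conservative if it adds conclusions only about concepts from which a chain of these consequences leads to a concept with a missing inclusion. We prove that every way of choosing conservative repairs is PSPACE-hard, even without roles, with three distinguished concepts and with only two missing inclusions. The bound is tight: the least cumulative repair and the least preferential repair are conservative and PSPACE-complete. The original $\Pi^p_2$ upper bound can be kept if only one concept has missing inclusions, or if conservativity is given up.

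**Keywords:** Nonmonotonic Reasoning, Description Logics, Preferences, Computational Complexity

## 1 Introduction

Description logics with typicality allow an ontology to state that typical students are unemployed while admitting exceptions. In the concept-wise multipreference semantics of Giordano and Theseider Dupré (2020a), each distinguished concept orders the domain according to its own typical properties. These orders are then merged by a Pareto rule that gives precedence to more specific concepts. The resulting cw$^m$-entailment satisfies the KLM postulates (Kraus et al. 1990) and allows exceptional subclasses to inherit properties. For $\mathcal{EL}^+_\bot$ it is $\Pi^p_2$-complete, which puts it within reach of Answer Set Programming with preferences.

The semantics has a shortcoming, which its authors point out: a knowledge base need not entail the typicality inclusions it contains. They discuss birds that are typically fliers and fliers that are typically birds. Preferential logic identifies typical birds with typical fliers, and their semantics does not.

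In this paper we ask whether the shortcoming can be removed while keeping the other results. We look for a *repair*: a consequence relation that contains the stated inclusions, retains all cw$^m$-consequences, and satisfies at least the cumulative KLM rules. A repair should also leave the unaffected part of the ontology alone. We call a distinguished concept *defective* if one of its inclusions is not entailed. We call a repair *conservative* if it adds conclusions about a concept only when a chain of cw$^m$-consequences leads from that concept to a defective one.

We consider knowledge bases without an ABox that have a preferential model in which all distinguished concepts are non-empty. For these we prove the following.

- Every way of choosing conservative repairs is PSPACE-hard. Three distinguished concepts suffice, and roles are not needed. One concept has unboundedly many ranks. The other two have one inclusion each and are related like the birds and the fliers.
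- A conclusion that belongs to every repair may need exponentially many cw$^m$-consequences as premises.
- The least cumulative repair and the least preferential repair are conservative and PSPACE-complete in full $\mathcal{EL}^+_\bot$.
- With at most one defective concept, there is a consistent conservative repair in $\Pi^p_2$. Without conservativity, there is always a consistent repair in $\Pi^p_2$.
- For some knowledge bases, no choice of specificity relation yields a conservative repair.

Thus, unless $\Pi^p_2=\mathrm{PSPACE}$, the semantics cannot be corrected conservatively within its original complexity.

## 2 Preliminaries: The concept-wise multipreference semantics

Concepts of $\mathcal{EL}^+_\bot$ are built from concept names, $\top$ and $\bot$ using $C\sqcap D$ and $\exists r.C$. A strict TBox $\mathcal T$ consists of concept inclusions and of role inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$ with $n\ge1$. We write $C\sqsubseteq_{\mathcal T}D$ when $\mathcal T$ entails $C\sqsubseteq D$. This is decidable in polynomial time (Baader et al. 2005).

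A *conditional* is an inclusion $\mathbf T(C)\sqsubseteq D$, where $C$ and $D$ are $\mathcal{EL}^+_\bot$ concepts. A *ranked knowledge base* $K$ consists of $\mathcal T$, distinguished concepts $C_1,\dots,C_k$ and, for each $j$, finitely many conditionals $\mathbf T(C_j)\sqsubseteq D$ with non-negative integer ranks. These are the *defaults of* $C_j$. The ABox is empty throughout.

An element *violates* $\mathbf T(C_j)\sqsubseteq D$ if it belongs to $C_j$ and not to $D$. For an element $x$, list the numbers of defaults of $C_j$ that it violates, by decreasing rank. Put $x\le_j y$ if the list of $x$ is lexicographically at most that of $y$, and let $<_j$ be the strict part. The concept $C_h$ is *more specific* than $C_j$, written $C_h\succ C_j$, if $C_h\sqsubseteq_{\mathcal T}C_j$ but not conversely. The global preference $x<y$ holds when

1. $x<_i y$ for some $i$, and
2. for every $j$, either $x\le_j y$, or $x<_h y$ for some $C_h\succ C_j$.

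It is a strict partial order (Giordano and Theseider Dupré 2020a, Proposition 1). Their proof applies to any strict partial order $\succ$.

Let $S$ be a finite set of concepts that is closed under subconcepts and contains $\bot$ and all concepts of $K$. For any concept $C$, put
$$tp(C)=\{E\in S : C\sqsubseteq_{\mathcal T}E\}.$$
Sets of this form are *closed*. They form a lattice with greatest element $S$, whose meet is intersection and whose join we write $\vee$. We write $\sqcap X$ for the conjunction of a set $X$ of concepts.

A *type* is a closed set other than $S$. The *type of an element* is the set of concepts of $S$ to which it belongs. Every $\mathcal T$-satisfiable concept $C$ has an instance of type $tp(C)$ in some finite model of $\mathcal T$ (Baader et al. 2005). Hence the types are exactly the types of elements of models of $\mathcal T$.

The relation $<$ depends only on types. For closed $X$, let $\mathit{Min}(X)$ consist of the $<$-minimal types among those including $X$, and put
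$$c_0(X)=\bigcap \mathit{Min}(X),\qquad c_0(S)=S .$$

A *preferential model* of $K$ is a possibly infinite model of $\mathcal T$, equipped with a well-founded strict partial order, that satisfies all defaults. Here $\mathbf T(C)\sqsubseteq D$ is satisfied if all minimal instances of $C$ belong to $D$.

**Definition 1 (Coherence).** $K$ is *coherent* if it has a preferential model in which every distinguished concept is non-empty.

All knowledge bases below are coherent. cw$^m$-entailment is truth, with respect to $<$, in the canonical $\mathbf T$-compliant models. A canonical model realises every type. $\mathbf T$-compliance asks that each non-empty $C_j$ have an instance satisfying all its defaults, which is automatic in canonical models of a coherent $K$.

We include the concepts of the query in $S$. The encoding of Giordano and Theseider Dupré (2020a) does this by adding them to $K$, and their later paper (2020b) does it explicitly. The definition then takes the following form.

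**Definition 2 (cw$^m$-entailment).** For $C,D\in S$, the conditional $\mathbf T(C)\sqsubseteq D$ is a *cw$^m$-consequence* of $K$ if $D\in c_0(tp(C))$.

The choice of $S$ is immaterial. If $S\subseteq S'$, the $S$-types are the restrictions of the $S'$-types, and $<$ depends only on these restrictions.

## 3 Restoring the defaults of a knowledge base

**Example 1.** Consider a classical example (Reiter and Criscuolo 1981; Geffner and Pearl 1992). It has the strict inclusion $\mathit{Employed}\sqcap\mathit{Unemployed}\sqsubseteq\bot$ and three defaults of rank $0$:
$$\mathbf T(\mathit{Student})\sqsubseteq \mathit{Adult},\quad \mathbf T(\mathit{Student})\sqsubseteq \mathit{Unemployed},\quad \mathbf T(\mathit{Adult})\sqsubseteq \mathit{Employed}.$$
It is coherent: prefer an employed adult who is not a student to an unemployed adult student.

Every student violates some default, and neither distinguished concept is more specific than the other. So every student violating just one default is minimal among students, and neither default of $\mathit{Student}$ is a cw$^m$-consequence. Adding these two defaults to the consequences is not enough. Cautious monotonicity then requires $\mathbf T(\mathit{Student}\sqcap\mathit{Adult})\sqsubseteq\mathit{Unemployed}$, which is also missing.

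For a set of conditionals, write $C\mid\!\sim D$ when it contains $\mathbf T(C)\sqsubseteq D$. The set is *cumulative* if it is closed under the following rules (Kraus et al. 1990):

- (REFL) $C\mid\!\sim C$.
- (LLE) If $C\mid\!\sim D$ and $C'$ is $\mathcal T$-equivalent to $C$, then $C'\mid\!\sim D$.
- (RW) If $C\mid\!\sim D$ and $D\sqsubseteq_{\mathcal T}E$, then $C\mid\!\sim E$.
- (AND) If $C\mid\!\sim D$ and $C\mid\!\sim E$, then $C\mid\!\sim D\sqcap E$.
- (CM), (CUT) If $C\mid\!\sim D$, then $C\mid\!\sim E$ iff $C\sqcap D\mid\!\sim E$.

These rules hold in all preferential models. Together, (CM), (LLE) and (CUT) give reciprocity:

- (REC) If $C\mid\!\sim D$, $D\mid\!\sim C$ and $D\mid\!\sim E$, then $C\mid\!\sim E$.

**Definition 3 (Repair).** A *repair* of $K$ is a cumulative set containing the defaults and the cw$^m$-consequences of $K$. It is *consistent* if it contains $\mathbf T(C)\sqsubseteq\bot$ only when $C\sqsubseteq_{\mathcal T}\bot$.

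The *least cumulative repair* $R_{\rm cum}(K)$ is the intersection of all repairs. The *least preferential repair* $R_{\rm pref}(K)$ consists of the conditionals that hold in every preferential model of $K$ satisfying all cw$^m$-consequences of $K$.

Both are repairs, and $R_{\rm cum}(K)\subseteq R_{\rm pref}(K)$.

**Definition 4 (Conservativity).** A distinguished concept is *defective* if one of its defaults is not a cw$^m$-consequence. A concept $C$ is *exposed* if there are concepts $C=E_0,\dots,E_r$, with $r\ge0$, such that $E_r$ is defective and each $\mathbf T(E_i)\sqsubseteq E_{i+1}$ is a cw$^m$-consequence. A repair is *conservative* if each of its conditionals $\mathbf T(C)\sqsubseteq D$ with $C$ not exposed is a cw$^m$-consequence.

Repairs are infinite sets, and we handle them through finite objects. An *operator* is a map $c$ on closed sets with $X\subseteq c(X)$. Its graph has an edge $X\to_c Y$ whenever $Y\subseteq c(X)$. We say that $c$

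- is *cumulative* if $X\to_cY\to_cX$ implies $c(X)=c(Y)$;
- is *ordered* if it is constant on every cycle, which is the Loop rule of Kraus et al. (1990);
- *covers* $K$ if $c_0(X)\subseteq c(X)$ for all $X$, and $D\in c(tp(C_j))$ for each default $\mathbf T(C_j)\sqsubseteq D$.

The constant operator $S$ has all three properties, and pointwise intersections preserve each of them. So there are a least cumulative operator $c_{\rm cum}$ and a least ordered operator $c_{\rm pref}$ covering $K$. The next four lemmas are proved in Appendix A.

**Lemma 1.**

(a) The operator $c_0$ is ordered. So is the operator defined in the same way from any other strict partial order on types.

(b) Let $c$ be ordered, let $\mathcal F$ be a set of types closed under $\to_c$, and let $W=\{c(X):X\in\mathcal F\}$. For $v,w\in W$, put $v\lhd w$ if $v\ne w$ and $v$ is reachable from $w$. Then $\lhd$ is a strict partial order. If a closed set $X$ is included in a member of $W$, then $X\in\mathcal F$ and $c(X)$ is the $\lhd$-least such member.

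A linear order on types is *admissible* if it extends $<$ and, for each $j$, the first type containing $C_j$ violates no default of $C_j$.

**Lemma 2.** An admissible order exists, and $c_{\rm pref}$ maps types to types. If $k\ge1$, some distinguished concept is not defective.

**Lemma 3.** The following hold for all concepts $C,D$, whether or not they are in $S$.

(a) There is a model of $\mathcal T$, independent of $C$, with an element $d_w$ for each type $w$, such that $d_w$ belongs to $C$ iff $tp(C)\subseteq w$.

(b) $tp(C\sqcap D)=tp(C)\vee tp(D)$.

(c) If $\mathbf T(C)\sqsubseteq D$ is a cw$^m$-consequence, then $tp(C)\to_{c_0}tp(D)$. If $X\to_{c_0}Y$, then $\mathbf T(\sqcap X)\sqsubseteq\sqcap Y$ is a cw$^m$-consequence.

**Lemma 4.**

(a) If $c$ is cumulative and covers $K$, the conditionals $\mathbf T(C)\sqsubseteq D$ with $tp(C)\to_c tp(D)$ form a repair.

(b) For $C,D\in S$, the conditional $\mathbf T(C)\sqsubseteq D$ belongs to $R_{\rm cum}(K)$ iff $D\in c_{\rm cum}(tp(C))$. It belongs to $R_{\rm pref}(K)$ iff $D\in c_{\rm pref}(tp(C))$.

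## 4 A lower bound for all conservative repairs

We encode an exponentially long computation as a chain of cw$^m$-consequences. The chain reaches a defective concept exactly when the computation accepts. Once the missing defaults are restored, reciprocity carries them back along the whole chain.

Let $\tau=2^m-1$. An *increasing graph* has vertices $0,\dots,\tau$ and edges $(u,v)$ with $u<v$. Every vertex has at most one outgoing edge, and $0$ has one.

Suppose that the edges are recognised by a given Boolean circuit. Then deciding whether $\tau$ is reachable from $0$ is PSPACE-hard. To see this, take a deterministic polynomial-space machine whose configurations on the given input have $p$ bits. Read a vertex as a pair $(t,\gamma)$, with a counter $t$ in the $p+2$ leading bits and a configuration $\gamma$ in the remaining ones. Join $0$ to $(1,\gamma_{\rm init})$. For $1\le t\le2^p$, join $(t,\gamma)$ to $\tau$ if $\gamma$ accepts, and to $(t+1,\gamma')$ if $\gamma$ is non-halting with successor $\gamma'$.

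### 4.1 The knowledge base

Let $V$ consist of the concept names $A_{i,b,e}$, for $i,e\in\{0,1\}$ and $0\le b<m$. They form two registers. The *code* of a vertex $u$ in register $i$ is
$$code_i(u)=\{A_{i,b,e}: \text{bit } b \text{ of } u \text{ is } e\}.$$
A subset of $V$ is *code-free* if it includes no code. An *entry* is a pair, consisting of a *label* and a *score*, of one of the following forms:

- $(Y,\,2^m)$, where $Y\subseteq V$ is code-free;
- $(code_i(u)\cup code_{1-i}(v),\,u)$, where $(u,v)$ is an edge and $i\in\{0,1\}$.

Encode labels by propositional variables $x_A$, for $A\in V$, and scores by bits $s_0,\dots,s_m$. Introducing variables for gates, we construct in polynomial time a CNF formula $\varphi$ whose satisfying assignments encode exactly the entries. Let $n$ be its number of variables.

We use a concept name $L_\ell$ for each of the $2n$ literals $\ell$, and further names $Q,G,H_1,H_2,B_1,B_2,P_1,P_2$. The strict inclusions are:

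1. $Q\sqsubseteq G$, $\;P_1\sqsubseteq B_2$, $\;P_2\sqsubseteq B_1$.
2. $P_1\sqcap P_2\sqsubseteq A$ for each $A\in V\cup\{Q\}$, and $P_1\sqcap P_2\sqcap L_\ell\sqsubseteq\bot$ for each literal $\ell$.
3. $Q\sqcap H_1\sqsubseteq B_1$, $\;Q\sqcap H_2\sqsubseteq B_2$, $\;Q\sqcap H_1\sqcap H_2\sqsubseteq\bot$.
4. $Q\sqcap L_x\sqcap L_{\neg x}\sqsubseteq\bot$ for each variable $x$, and $Q\sqcap L_{\bar\ell_1}\sqcap\dots\sqcap L_{\bar\ell_q}\sqsubseteq\bot$ for each clause $\ell_1\vee\dots\vee\ell_q$ of $\varphi$. Here $\bar\ell$ is the complement of $\ell$.
5. $Q\sqcap L_{x_A}\sqsubseteq A$ and $Q\sqcap L_{\neg x_A}\sqcap A\sqsubseteq\bot$ for each $A\in V$.
6. $\sqcap\, code_i(\tau)\sqsubseteq B_1$ for $i=0,1$.

The distinguished concepts are $B_1$, $B_2$ and $G$, with the following defaults.

| Default | Rank |
|---|---|
| $\mathbf T(B_i)\sqsubseteq P_i$, for $i=1,2$ | $0$ |
| $\mathbf T(G)\sqsubseteq H_i$, for $i=1,2$ | $m+2$ |
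| $\mathbf T(G)\sqsubseteq L_\ell$, for each literal $\ell$ | $m+1$ |
| $\mathbf T(G)\sqsubseteq G\sqcap L_{s_b}$, for $0\le b\le m$ | $b$ |

Call this knowledge base $K_\varphi$. We identify its types with the sets of concept names that satisfy (1)–(6). Each of $\{G\}$, $\{B_1\}$ and $\{B_2\}$ is a type, so the specificity relation is empty and $<$ is the ordinary Pareto order.

Two particular types are
$$M=\{G,H_1,H_2\}\cup\{L_\ell:\ell\text{ a literal}\},\qquad z=V\cup\{Q,G,H_1,B_1,B_2,P_1,P_2\}.$$
Preferring an element of type $M$ to one of type $z$ gives a two-element preferential model. Hence $K_\varphi$ is coherent.

Call a type *plain* if it contains none of $Q,B_1,B_2$. If $X$ is plain, then $X\cup M$ is a plain type that violates no default. If moreover $G\notin X$, then $X$ itself violates none. Therefore, for plain $X$,
$$c_0(X)=X\cup M\ \text{ if } G\in X,\qquad c_0(X)=X\ \text{ otherwise.}\tag{$*$}$$
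In particular, $G$ is not defective.

Both $B_i$ are defective. A type containing $B_i$ and preferred to $\{B_i\}$ would violate no default. It would then contain $P_1,P_2,Q,G,H_1,H_2$, contrary to (3).

Suppose that $X\subseteq V$ is included in some label. Its *best score* is the greatest score of an entry whose label includes $X$. Let $\mathit{Best}(X)$ be the set of labels of the entries that include $X$ and attain this score, and put $\beta(X)=\bigcap\mathit{Best}(X)$. Let $\hat X$ be the least closed set including $X\cup\{Q\}$.

**Lemma 5.** For such a set $X$, we have $\beta(X)\subseteq c_0(\hat X)$, and every member of $\mathit{Min}(\hat X)$ contains $B_1$ or $B_2$. If no member of $\mathit{Best}(X)$ includes a code of $\tau$, then
$$c_0(\hat X)=\beta(X)\cup\{Q,G\}.$$

*Proof.* Consider the types $w\supseteq\hat X$. Put $g(w)=(h,l,\sigma)$, where $h$ counts the names $H_i$ in $w$, $l$ counts the names $L_\ell$ in $w$, and $\sigma=\sum\{2^b:L_{s_b}\in w\}$. Triples are compared lexicographically. Let $F(w)$ be the set of indices $i$ such that $w$ violates the default of $B_i$. Call $(g(w),F(w))$ the *profile* of $w$. Then $v<w$ iff the two profiles differ, $g(v)\ge g(w)$ and $F(v)\subseteq F(w)$.

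Let $\sigma^*$ be the best score of $X$, and put $g^*=(1,n,\sigma^*)$. By (3) and (4), $h\le1$ and $l\le n$. If $l=n$, the literals of $w$ form a satisfying assignment of $\varphi$. By (5), this assignment encodes the entry $(w\cap V,\sigma)$. Hence $g(w)\le g^*$, and equality implies $w\cap V\in\mathit{Best}(X)$.

Suppose that $F(w)=\emptyset$. If $h=1$, then $w$ contains some $B_i$, and hence successively $P_i$, $B_{3-i}$ and $P_{3-i}$. By (2), $V\subseteq w$ and $g(w)=(1,0,0)$. If $h=0$, then $g(w)<(1,0,0)$.

Thus every profile is equal to, or worse than, one of
$$((1,0,0),\emptyset),\qquad(g^*,\{1\}),\qquad(g^*,\{2\}).$$
These three profiles are pairwise incomparable. The first is attained by $z$. For the others, take any $Y\in\mathit{Best}(X)$ and a satisfying assignment $\alpha$ encoding $(Y,\sigma^*)$, and put
$$w_i=Y\cup\{Q,G,H_i,B_i\}\cup\{L_\ell:\alpha\models\ell\}.$$
Then $w_i\cup\{B_{3-i},P_{3-i}\}$ is a type with profile $(g^*,\{i\})$.

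So $\mathit{Min}(\hat X)$ consists exactly of the types including $\hat X$ that have one of the three profiles. Each includes $V$ or a member of $\mathit{Best}(X)$. Each has $h=1$ and thus contains some $B_i$. This proves the first assertion.

If $Y$ includes no code of $\tau$, then $w_1$ and $w_2$ are themselves types. Their profiles are $(g^*,\{1\})$ and $(g^*,\{2\})$, so they are minimal. Hence
$$c_0(\hat X)\subseteq z\cap w_1\cap w_2=Y\cup\{Q,G\}.$$
Intersecting over all $Y\in\mathit{Best}(X)$ proves the second assertion. ∎

### 4.2 The reduction

Let $U_0$ be the conjunction of $Q$ and the names in $code_0(0)$. The query is $\mathbf T(U_0)\sqsubseteq P_1$.

**Lemma 6.** If $\tau$ is reachable from $0$, every repair of $K_\varphi$ contains $\mathbf T(U_0)\sqsubseteq P_1$.

*Proof.* Fix a repair, and let $0=u_0,\dots,u_r=\tau$ be the path. Let $U_t$ be the conjunction of $Q$ and the names in $code_{t\bmod2}(u_t)$, and put $U_{r+1}=B_1$.

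Let $t<r$. A label including $code_{t\bmod 2}(u_t)$ comes either from the edge $(u_t,u_{t+1})$, with score $u_t$, or from an edge entering $u_t$, with a smaller score. So Lemma 5 gives $U_t\mid\!\sim U_{t+1}$. For $t=r$, the same follows from (6).

Put $Z=P_1\sqcap P_2$. The repair contains $B_1\mid\!\sim P_1$ and $B_2\mid\!\sim P_2$. By (1), it also contains $B_1\mid\!\sim B_2$ and $B_2\mid\!\sim B_1$. Then (REC) and (AND) give $B_1\mid\!\sim Z$, that is, $U_{r+1}\mid\!\sim Z$.

Suppose that $U_{t+1}\mid\!\sim Z$, where $t\le r$. By (2), $Z\sqsubseteq_{\mathcal T}U_t$, so $U_{t+1}\mid\!\sim U_t$. Since also $U_t\mid\!\sim U_{t+1}$, (REC) gives $U_t\mid\!\sim Z$. By downward induction $U_0\mid\!\sim Z$, and hence $U_0\mid\!\sim P_1$. ∎

Call a vertex *dead* if $\tau$ is not reachable from it. Each vertex has at most one outgoing edge and $\tau$ has none. Hence if one end of an edge is dead, so is the other.

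Call $X\subseteq V$ *safe* if it is code-free, or is included in a label of an edge with dead ends. Subsets of safe sets are safe, and no safe set includes a code of $\tau$. Let $\mathcal F$ consist of the plain types and the types $X\cup\{Q,G\}$ with $X$ safe.

**Lemma 7.** If $X$ is safe, every member of $\mathit{Best}(X)$ is safe. The family $\mathcal F$ is closed under $\to_{c_0}$. If $0$ is dead, no conservative repair of $K_\varphi$ contains $\mathbf T(U_0)\sqsubseteq P_1$.

*Proof.* Let $X$ be safe. If $X$ is code-free, its best score is $2^m$, so all members of $\mathit{Best}(X)$ are code-free. Otherwise $X$ includes a code of a dead vertex. Every label including $X$ then comes from an edge incident with that vertex, and is safe.

By Lemma 5, $c_0(X\cup\{Q,G\})=\beta(X)\cup\{Q,G\}$, with $\beta(X)$ safe. A closed subset of this type is plain if it lacks $Q$. Otherwise it has the form $Y\cup\{Q,G\}$ with $Y$ safe. By $(*)$, edges from plain types lead to plain types. So $\mathcal F$ is closed under $\to_{c_0}$.

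If $0$ is dead, then $code_0(0)$ is safe, because $0$ has an outgoing edge. Thus $tp(U_0)\in\mathcal F$. No member of $\mathcal F$ contains $B_1$, $B_2$ or $P_1$. Hence the query is not a cw$^m$-consequence and, by Lemma 3(c), $U_0$ is not exposed. ∎

**Proposition 1.** Let $R$ assign a conservative repair $R(K)$ to each coherent knowledge base $K$. Then deciding whether a conditional belongs to $R(K)$ is PSPACE-hard. This holds already for knowledge bases without roles, with three distinguished concepts, and with exactly two defaults that are not cw$^m$-consequences.

*Proof.* The knowledge base $K_\varphi$ is coherent, has the stated form, and is constructed in polynomial time. By Lemmas 6 and 7, $\mathbf T(U_0)\sqsubseteq P_1$ belongs to $R(K_\varphi)$ iff $\tau$ is reachable from $0$. ∎

Skeptical reasoning over the preferred answer sets of a ground normal program is in $\Pi^p_2$ when answer sets can be compared in polynomial time. So no conservative repair has a polynomial-time translation to such programs, unless $\Pi^p_2=\mathrm{PSPACE}$.

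One might instead obtain cw$^m$-consequences from a solver and combine them with the defaults in a preferential prover. The next bound on this approach needs no complexity assumption.

**Proposition 2.** For each $m\ge2$ there are a coherent role-free knowledge base $K$ with $O(m)$ axioms and a conditional $q\in R_{\rm cum}(K)$ with the following property. If $\Gamma$ is a set of cw$^m$-consequences of $K$, and every preferential model of $K$ satisfying $\Gamma$ satisfies $q$, then $|\Gamma|\ge2^m-2$.

*Proof.* Use the graph with edges $(u,u+1)$ for all $u<\tau$. Here $\varphi$ can be chosen with $O(m)$ variables and clauses. Let $K=K_\varphi$, and let $q$ be $\mathbf T(U_0)\sqsubseteq P_1$. By Lemma 6, $q\in R_{\rm cum}(K)$.

Say that $\mathbf T(C)\sqsubseteq D$ has *level* $u$ if $tp(C)=X\cup\{Q,G\}$ for some $X\subseteq V$ with best score $u$. A conditional has at most one level. It suffices to show that every level $u$ with $0<u<\tau$ occurs in $\Gamma$.

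Suppose that level $u$ does not occur. Add to $\varphi$ a clause excluding the score $u$. This deletes the edge $(u,u+1)$, makes $0$ dead, and adds just one inclusion of form (4). Let $c_0'$ and $\mathcal F'$ be the operator and the family of the new knowledge base.

The members of $\mathcal F'$ are also types of $K$. By $(*)$, $c'_0$ agrees with $c_0$ on plain types. By Lemmas 5 and 7, they also agree on $X\cup\{Q,G\}\in\mathcal F'$ whenever the original best score of $X$ is not $u$, since $\mathit{Best}(X)$ is then unchanged.

Apply Lemma 1(b) to $c'_0$ and $\mathcal F'$, and regard $(W,\lhd)$ as an interpretation. Each $w\in W$ belongs to exactly the concept names it contains, and all roles are empty. The strict inclusions hold. The defaults of $B_1$ and $B_2$ hold because these concepts are empty.

Let $\mathbf T(C)\sqsubseteq D$ be a cw$^m$-consequence of $K$ that does not have level $u$, and suppose that $C$ is non-empty in this interpretation. Then $C$ is a conjunction of names of $K$, possibly with $\top$. The additional inclusion does not change its closure, so its only minimal instance is $c'_0(tp(C))=c_0(tp(C))$.

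Each $w\in\mathit{Min}(tp(C))$ gives a one-element model of $\mathcal T$ in which roles and names outside $K$ are empty. By Definition 2, $D$ holds at this element. So $D$ too is a conjunction of names of $K$, possibly with $\top$, and all these names belong to $c_0(tp(C))$. The conditional therefore holds in $(W,\lhd)$.

This covers $\Gamma$ and the defaults of $G$, which have no level. We have a preferential model of $K$ and $\Gamma$ in which $U_0$ is non-empty and $P_1$ is empty, a contradiction. ∎

## 5 Reasoning under repairs

We now show that Proposition 1 is tight in its complexity class, in the number of defective concepts, and in its use of conservativity. The proofs are in Appendix B. All results of this section allow roles and role inclusions.

**Proposition 3.** For coherent knowledge bases, $R_{\rm cum}$ and $R_{\rm pref}$ are consistent and conservative. Membership in either is PSPACE-complete.

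The upper bound holds because the least operators differ from $c_0$ on at most $k$ blocks of closed sets, and are constant on each block. The $k$ values can be stored, and membership in a block is a reachability problem.

**Proposition 4.** Coherent knowledge bases with at most one defective concept can be assigned consistent conservative repairs whose membership problem is in $\Pi^p_2$. This includes all coherent knowledge bases with at most two distinguished concepts.

Unless $\Pi^p_2=\mathrm{PSPACE}$, therefore, neither the three concepts nor the two missing defaults of Proposition 1 can be reduced.

Finally, let $R_{\rm adm}(K)$ contain $\mathbf T(C)\sqsubseteq D$ when, in every admissible order, the first type containing $C$, if there is one, also contains $D$. Here $S$ is any set as in Section 2 containing $C$ and $D$.

**Proposition 5.** For coherent $K$, the set $R_{\rm adm}(K)$ is a well-defined consistent repair including $R_{\rm pref}(K)$. Its membership problem is in $\Pi^p_2$.

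Giordano and Theseider Dupré (2020a) ask whether other notions of specificity can be adopted. For the purpose of conservative repair, no such notion works in general.

**Proposition 6.** Suppose that $0$ is dead. Then $R_{\rm adm}(K_\varphi)$ is not conservative. Moreover, no strict partial order on the distinguished concepts of $K_\varphi$, used in place of $\succ$, makes the resulting entailment a conservative repair of $K_\varphi$.

## 6 Conclusions and related work

We have shown that, for coherent knowledge bases, conservatively restoring the defaults raises the complexity of concept-wise multipreference reasoning from $\Pi^p_2$ to at least PSPACE. The least repairs attain this bound, and the increase occurs at two defective concepts.

The closest work is that of Giordano and Theseider Dupré (2020a; 2020b), who observed that defaults may fail in their models. The second paper, which concerns a modular lexicographic variant, responds by discarding the models that violate a default. In the present setting all canonical models agree on the defaults, so this would leave Example 1 without models. Alviano et al. (2023) study the complexity of a weighted many-valued variant and place it within the polynomial hierarchy. The multipreference closure (Giordano and Gliozzi 2019) satisfies its defaults, but starts from rational closure rather than from cw$^m$-entailment. We know of no earlier study of the complexity of closing cw$^m$-consequences together with the defaults.

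For explicitly listed propositional conditionals, preferential entailment is coNP-complete (Lehmann and Magidor 1992). Eiter and Lukasiewicz (2000) classify several stronger entailments, including their Horn cases. Our premises are given implicitly by $K$, and Proposition 2 shows that they cannot be replaced by a polynomial-size subset.

Several of our tools come from earlier work. Loop and the order in Lemma 1(b) are due to Kraus et al. (1990). Freund and Lehmann (1993) study them for inference operations, and Ding et al. (2024) for lattices of concepts. Lemma 2 uses the tolerance argument of System Z (Pearl 1990). Selecting optimal truth assignments by ranked literals is a familiar device in lexicographic inference (Cayrol et al. 1998). Quantifying over admissible orders follows the idea of conditional entailment (Geffner and Pearl 1992), although our orders are on types rather than on defaults. The certificates for Proposition 5 adapt the short sequences of worlds of Lehmann and Magidor (1992).

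Our reduction uses unboundedly many ranks for $G$. We leave open the complexity when both the number of ranks and the number of distinguished concepts are bounded. Also, the consequences being preserved are those expressible in $\mathcal{EL}^+_\bot$. Preserving consequences with disjunction or negation is a stronger requirement, and we make no claim about the least repairs in that setting.

## References

Alviano, M., Giordano, L. and Theseider Dupré, D. 2023. Complexity and scalability of defeasible reasoning in many-valued weighted knowledge bases with typicality. arXiv:2303.04534.

Baader, F., Brandt, S. and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI*.

Cayrol, C., Lagasquie-Schiex, M.-C. and Schiex, T. 1998. Nonmonotonic reasoning: from complexity to algorithms. *Ann. Math. Artif. Intell.* 22.

Ding, Y., Manoorkar, K., Switrayni, N. W. and Wang, R. 2024. Defeasible reasoning on concepts. arXiv:2409.04887.

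Eiter, T. and Lukasiewicz, T. 2000. Default reasoning from conditional knowledge bases: complexity and tractable cases. *Artif. Intell.* 124.

Freund, M. and Lehmann, D. 1993. Nonmonotonic inference operations. *Bull. IGPL* 1. arXiv:cs/0202031.

Geffner, H. and Pearl, J. 1992. Conditional entailment: bridging two approaches to default reasoning. *Artif. Intell.* 53.

Giordano, L. and Gliozzi, V. 2019. A reconstruction of the multipreference closure. arXiv:1905.03855.

Giordano, L. and Theseider Dupré, D. 2020a. An ASP approach for reasoning in a concept-aware multipreferential lightweight DL. arXiv:2006.04387.

Giordano, L. and Theseider Dupré, D. 2020b. A framework for a modular multi-concept lexicographic closure semantics. arXiv:2009.00964.

Kraus, S., Lehmann, D. and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. *Artif. Intell.* 44.

Lehmann, D. and Magidor, M. 1992. What does a conditional knowledge base entail? *Artif. Intell.* 55.

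Pearl, J. 1990. System Z: a natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *Proc. TARK*.

Reiter, R. and Criscuolo, G. 1981. On interacting defaults. In *Proc. IJCAI*.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4.

## Appendix A Proofs for Section 3

For types, $v\le w$ means that $v<w$ or $v=w$.

*Proof of Lemma 1.* (a) Let $X_0\to\dots\to X_r=X_0$ be a cycle of $c_0$, and let $w_0\in\mathit{Min}(X_0)$. Any $w_i\in\mathit{Min}(X_i)$ includes $X_{i+1}$, so we can successively choose $w_{i+1}\in\mathit{Min}(X_{i+1})$ with $w_{i+1}\le w_i$. Minimality of $w_0$ gives $w_r=w_0$, so all the $w_i$ coincide. Thus $\mathit{Min}(X_0)\subseteq\mathit{Min}(X_1)$. By rotating the cycle, all the sets $\mathit{Min}(X_i)$ are equal. Only the fact that $<$ is a strict partial order was used.

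(b) Since $X$ and $c(X)$ form a cycle, $c$ fixes every member of $W$. Two members of $W$ on a common cycle are therefore equal, and $\lhd$ is a strict partial order. We have $W\subseteq\mathcal F$. If $X\subseteq w\in W$, then $w\to_cX\to_cc(X)$, which gives the remaining assertions. ∎

*Proof of Lemma 2.* Take a preferential model witnessing coherence. We remove the distinguished concepts one at a time. At each step, choose an element minimal in the union of the remaining concepts. It is minimal in each remaining concept to which it belongs, so it violates no default of any remaining concept. Among the remaining concepts containing it, remove a least specific one. No remaining concept is less specific than this one, since it would also contain the element.

Renumber the concepts in order of removal. Then $C_h\succ C_j$ implies $h>j$. Moreover, for each $j$ there is a type $y_j$ containing $C_j$ that violates no default of $C_j,\dots,C_k$.

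Order the types lexicographically, first by $\le_k$, then by $\le_{k-1}$, and so on, breaking ties arbitrarily. Suppose that $v<w$, and let $j$ is the greatest index at which they are not equivalent. Condition 2 in the definition of $<$ gives $v<_jw$. So the linear order extends $<$. The first type containing $C_j$ is no later than $y_j$, so it violates no default of $C_j,\dots,C_k$. The order is therefore admissible.

By Lemma 1(a), the operator sending each type $X$ to the first type including $X$, and $S$ to $S$, is ordered. It covers $K$, so it includes $c_{\rm pref}$ pointwise. Hence $c_{\rm pref}$ maps types to types.

Finally, $y_1$ violates no default, so it is preferred to every type that violates one. Hence $C_1$ is not defective. ∎

*Proof of Lemma 3.* (a) Start with a disjoint union of models of $\mathcal T$ in which every satisfiable concept $E$ has an instance of type $tp(E)$. Call its elements *old*. For each type $w$, add an element $d_w$. Give it all the concept names and all the outgoing edges of the old elements whose types are included in $w$.

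No edge enters a new element, so old elements satisfy the same concepts as before. A role path from $d_w$ copies a path from one old element, all of whose outgoing edges $d_w$ has. Hence the role inclusions hold.

Let $E$ be a concept name or an existential restriction. Then $d_w$ belongs to $E$ iff some old element with type included in $w$ does, that is, iff $tp(E)\subseteq w$. Induction on conjunctions now shows that $d_w$ has type $w$. As $w$ is closed, the concept inclusions hold at $d_w$.

For arbitrary $C$, if $d_w$ belongs to $C$, then $tp(C)\subseteq w$, since we have a model of $\mathcal T$. Conversely, if $tp(C)\subseteq w$, the same inclusion holds for each top-level conjunct of $C$. So $d_w$ belongs to all of them.

(b) Clearly $tp(C\sqcap D)$ includes $w=tp(C)\vee tp(D)$. If $w\neq S$, then $d_w$ belongs to $C\sqcap D$, which gives the converse inclusion.

(c) Let $\mathbf T(C)\sqsubseteq D$ be a cw$^m$-consequence, and let $w\in\mathit{Min}(tp(C))$. Enlarge $S$ to a set $S'$ containing $C$ and $D$. The restriction of any $S'$-type containing $C$ includes $tp(C)$. So the $S'$-type of $d_w$ is minimal among those containing $C$. Hence $d_w$ belongs to $D$, and $tp(D)\subseteq w$.

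For the second assertion, add $\sqcap X$ and $\sqcap Y$, with their subconcepts, to $S$. The minimal enlarged types containing $\sqcap X$ restrict to members of $\mathit{Min}(X)$, and these include $Y$. ∎

*Proof of Lemma 4.* (a) The rules (REFL), (LLE) and (RW) are immediate, and (AND) follows from Lemma 3(b). If $tp(C)\to_ctp(D)$, Lemma 3(b) shows that $tp(C)$ and $tp(C\sqcap D)$ have edges to each other. This gives (CM) and (CUT). The defaults and the cw$^m$-consequences are included, by Lemma 3(c) and because $c$ covers $K$.

(b) Any repair defines an operator $X\mapsto\{E\in S:\sqcap X\mid\!\sim E\}$. It is cumulative by (REC), and it covers $K$ by Lemma 3(c). For $R_{\rm pref}(K)$ it is also ordered, since the argument of Lemma 1(a) applies to minimal elements in any well-founded preferential model. A concept $C\in S$ is $\mathcal T$-equivalent to $\sqcap\,tp(C)$. The two "if" directions therefore follow from the minimality of $c_{\rm cum}$ and $c_{\rm pref}$.

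The converse for $R_{\rm cum}$ follows from (a). For $R_{\rm pref}$, let $c=c_{\rm pref}$. By Lemma 2, we can apply Lemma 1(b) with $\mathcal F$ the set of all types. In the model of Lemma 3(a), order the elements $d_w$ with $w\in W$ according to $\lhd$, and prefer all of them to all other elements. This order is well-founded.

For each satisfiable concept $C$, its only minimal instance is $d_{c(tp(C))}$. So the model satisfies $\mathbf T(C)\sqsubseteq D$ exactly when $tp(C)\to_ctp(D)$. By (a), it is a preferential model of $K$ satisfying all cw$^m$-consequences. It therefore satisfies $R_{\rm pref}(K)$, which proves the converse. ∎

## Appendix B Proofs for Section 5

*Proof of Proposition 3.* Let $S$ consist of $\bot$ and the subconcepts of $K$ and of the query $\mathbf T(C)\sqsubseteq D$. Consistency follows from Lemmas 2 and 4(b).

*Conservativity.* Suppose that $C$ is not exposed. Let $\mathcal G$ be the family of closed sets reachable from $tp(C)$ under $\to_{c_0}$. By Lemma 3(c), it does not contain $tp(C_j)$ for any defective $C_j$. Define $c$ to be $c_0$ on $\mathcal G$ and $S$ elsewhere. Then $c$ covers $K$. It is ordered, since a cycle meeting $\mathcal G$ stays in $\mathcal G$. Hence $c_{\rm pref}(tp(C))=c_0(tp(C))$. So both repairs are conservative, and PSPACE-hardness follows from Proposition 1.

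*The algorithm.* Put $b_j=tp(C_j)$. We store closed sets $t_1,\dots,t_k$. Initially $t_j$ is the closure of $C_j$ together with the right-hand sides of its defaults. Consider the graph on closed sets that has all edges of $c_0$, together with the edges $b_j\to Y$ for $Y\subseteq t_j$. Define the *block* $\mathcal B_j$ as follows.

- For $c_{\rm pref}$, it is the strongly connected component of $b_j$.
- For $c_{\rm cum}$, it consists of the sets from which $b_j$ is reachable by a path whose vertices are all subsets of $t_j$.

Apply the following updates until nothing changes, always using the current graph and blocks.

- (U1) If $X\in\mathcal B_j$, replace $t_j$ by $t_j\vee c_0(X)$.
- (U2) If $\mathcal B_j\cap\mathcal B_h\ne\emptyset$, replace $t_j$ by $t_j\vee t_h$.

At termination, put $c(X)=t_j$ for $X\in\mathcal B_j$, and $c(X)=c_0(X)$ outside the blocks. This is well defined by (U2). It covers $K$ by (U1) and the initialisation.

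There are at most $k|S|$ effective updates. Values of $c_0$ are computable in polynomial space by enumerating pairs of types. Vertices have polynomial size, so reachability is also decidable in polynomial space (Savitch 1970). Thus $c(tp(C))$ is computable in polynomial space. By Lemma 4(b), it remains to show that $c$ is the least operator in question, which we denote by $c^*$.

*The inclusion $c\subseteq c^*$.* We maintain the invariant that $t_j\subseteq c^*(b_j)$ for all $j$. It holds initially. While it holds, every edge of our graph is an edge of $c^*$.

It follows that $c^*$ is constant on each block. In the ordered case this is immediate. In the cumulative case, argue backwards along a path to $b_j$. If $X\to Y$, $X\subseteq t_j$ and $c^*(Y)=c^*(b_j)$, then $Y\to_{c^*}X$, and so $c^*(X)=c^*(Y)$. Both updates therefore preserve the invariant, and $c\subseteq c^*$ pointwise.

*In the first case $c$ is ordered.* Every edge of $c$ can be replaced by a path in the final graph. So a cycle of $c$ lies in one strongly connected component. If this component is a block, $c$ is constant on it. Otherwise the cycle is a cycle of $c_0$, and Lemma 1(a) applies.

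*In the second case $c$ is cumulative.* Let $X\to_cY\to_cX$. If neither set is in a block, use Lemma 1(a). Otherwise we may assume that $X\in\mathcal B_j$, so that $X,Y\subseteq t_j$. If $Y$ were in no block, then $Y\to_{c_0}X$, which would put $Y$ in $\mathcal B_j$. Hence $Y\in\mathcal B_h$ for some $h$, and $X,Y\subseteq t_h$.

The set $X\vee Y$ is included in $t_j\cap t_h$ and has $c_0$-edges to $X$ and to $Y$. It thus belongs to both blocks. By (U2), $t_j=t_h$, that is, $c(X)=c(Y)$.

In both cases, minimality gives $c=c^*$. ∎

The next two proofs use the following observation. Suppose that for each $S$ we have an ordered operator $c$ covering $K$. Suppose also that, for $C,D\in S$, the condition $D\in c(tp(C))$ does not depend on $S$. Then this condition defines a repair. Indeed, each requirement of Definition 3 involves finitely many concepts, and Lemma 4(a) applies to a set $S$ containing them.

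*Proof of Proposition 4.* If no concept is defective, use $c_0$. Otherwise let $B$ be the defective concept. Let $\mathcal Z$ consist of the types in $\mathit{Min}(tp(B))$ that violate no default of $B$. It is non-empty, since it contains the first type containing $B$ in an admissible order. Put
$$t=\bigcap\mathcal Z,\qquad \mathcal B=\{X\text{ closed}: X\subseteq t \text{ and } B\in c_0(X)\}.$$
Define $c(X)=t$ on $\mathcal B$, and $c(X)=c_0(X)$ elsewhere.

If $X\in\mathcal B$, then $X$ and $X\vee tp(B)$ form a cycle of $c_0$. Moreover, $\mathcal Z\subseteq\mathit{Min}(X\vee tp(B))$. Hence $c_0(X)=c_0(X\vee tp(B))\subseteq t$. Since $tp(B)\in\mathcal B$ and no other concept is defective, $c$ covers $K$.

To show that $c$ is ordered, it suffices to exclude cycles meeting both $\mathcal B$ and its complement. Such a cycle contains a path $Y_0\to_c\dots\to_cY_r$, with $r\ge2$, whose ends are in $\mathcal B$ and whose other vertices are not.

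We have $Y_1\subseteq t$ and $Y_1\notin\mathcal B$. So some $w_1\in\mathit{Min}(Y_1)$ does not contain $B$. As in Lemma 1(a), choose $w_r\le\dots\le w_1$ with $w_i\in\mathit{Min}(Y_i)$. Then $B\in w_r$, so there is $v\in\mathit{Min}(tp(B))$ with $v<w_1$.

The type $w_1$ contains neither $B$ nor any more specific concept. It therefore violates none of their defaults. Condition 2 in the definition of $<$, applied to $B$, now shows that $v$ violates no default of $B$. Hence $v\in\mathcal Z$, and $v\supseteq t\supseteq Y_1$. This contradicts $w_1\in\mathit{Min}(Y_1)$.

For $C,D\in S$, we have $D\in c(tp(C))$ exactly when one of the following holds:

- $\mathbf T(C)\sqsubseteq D$ is a cw$^m$-consequence;
- $\mathbf T(C)\sqsubseteq B$ is a cw$^m$-consequence, and every member of $\mathcal Z$ contains $C$ and $D$.

This is independent of $S$, as for Definition 2, and so defines a repair. The repair is conservative because $C$ is exposed in the second case. It is consistent because $t$ is a type.

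Each of the conditions above says that every type with a certain polynomial-time property has a preferred type containing a given concept. They are thus in $\Pi^p_2$, which is closed under union and intersection.

We must also account for the fact that $B$ is not supplied with the input. For any distinguished concept $B'$, let $\Phi(B')$ be the disjunction above with $B'$ in place of $B$. If $B'$ is not defective, then $t=c_0(tp(B'))$. Each $X\in\mathcal B$ then forms a $c_0$-cycle with $tp(B')$, so $c=c_0$, and $\Phi(B')$ expresses cw$^m$-entailment. Membership in the repair is therefore the disjunction of cw$^m$-entailment and $\Phi(C_1),\dots,\Phi(C_k)$. A disjunction of polynomially many $\Pi^p_2$ conditions is in $\Pi^p_2$.

The last sentence of the proposition follows from Lemma 2. ∎

*Proof of Proposition 5.* Let $S\subseteq S'$. An admissible order on $S$-types gives one on $S'$-types, by replacing each type with a list of its extensions. An admissible order on $S'$-types gives one on $S$-types, by keeping the first occurrence of each restriction. In both cases, the first types containing a concept of $S$ correspond. So the definition is independent of $S$.

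Intersect the operators of all admissible orders. By Lemmas 1(a) and 2, the result is ordered, covers $K$, and maps types to types. Hence $R_{\rm adm}(K)$ is a consistent repair. It includes $R_{\rm pref}(K)$ by Lemma 4(b).

Given types $w_1,\dots,w_p$, call a member of $\{C_1,\dots,C_k,C\}$ *new at $i$* if it belongs to none of $w_1,\dots,w_{i-1}$. We claim that $\mathbf T(C)\sqsubseteq D$ is not in $R_{\rm adm}(K)$ iff there is such a sequence, with $p\le k+1$, for which:

1. each $w_i$ violates no default of a distinguished concept new at $i$;
2. for each $i$, no type $v<w_i$ contains a concept new at $i$;
3. $C$ is new at $p$, $C\in w_p$ and $D\notin w_p$.

Suppose that an admissible order refutes the conditional. List, in that order, the types that are first for some member of $\{C_1,\dots,C_k,C\}$, and stop at the first type containing $C$. A concept new at $i$ belongs to no type before $w_i$. So the three conditions hold.

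Conversely, suppose that a sequence is given. For $i=1,\dots,p$, list the types $v\le w_i$ not yet listed, in an order extending $<$. Then list the remaining types according to a fixed admissible order. After each stage the listed types form a downward closed set, so the resulting order extends $<$.

Consider a member of $\{C_1,\dots,C_k,C\}$. If it belongs to some $w_i$, condition 2 shows that its first type is the earliest such $w_i$. If it belongs to none, condition 2 shows that it occurs only in the final part, so its first type is the same as in the fixed order. By conditions 1 and 3, the new order is admissible and refutes the conditional.

The sequence has polynomial size. Conditions 1 and 3 are decidable in polynomial time, and condition 2 is in coNP. Non-membership is therefore in $\Sigma^p_2$. ∎

*Proof of Proposition 6.* Consider an admissible order for $K_\varphi$, and let $w$ be the first type containing $B_1$ or $B_2$, say $B_i$. Admissibility gives $P_i\in w$, and then $B_{3-i}\in w$ by (1). As $w$ is also first for $B_{3-i}$, it contains $P_{3-i}$. By (2), it includes $tp(U_0)$.

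The first type including $tp(U_0)$ belongs to $\mathit{Min}(tp(U_0))$, so by Lemma 5 it contains $B_1$ or $B_2$. It must therefore be $w$. Hence $\mathbf T(U_0)\sqsubseteq P_1$ belongs to $R_{\rm adm}(K_\varphi)$, which is not conservative by Lemma 7.

The original specificity relation of $K_\varphi$ is empty. Any other one thus gives a global preference $<'$ that includes $<$. If the resulting entailment contains all defaults, every linear extension of $<'$ is admissible. Each $<'$-minimal type including $tp(U_0)$ is the first such type in some linear extension, obtained by starting with its predecessors and then the type itself. It therefore contains $P_1$. So $\mathbf T(U_0)\sqsubseteq P_1$ is entailed, and Lemma 7 again excludes conservativity. ∎
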